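# A short convergence proof for the positive algorithm for the nonlinear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive algorithm of Monteiro, Pang, and Wang is an interior-point method for the nonlinear complementarity problem with a continuously differentiable function. We give a short, self-contained proof of both parts of its convergence theorem. If the penalty parameter is updated finitely often, the residual tends to zero. If it is updated infinitely often, every s-regular accumulation point of the iterates at which updates occur is a solution. We add that one such point forces the residual to zero along the entire sequence, and that the residual is always bounded. The original paper merges the two parts into the assertion that, for an s-regular function, all accumulation points are solutions. We prove this assertion except when the update iterates tend to infinity, and we show by an example that it can fail in that case.

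**Key words.** complementarity problems, interior-point methods, potential functions, s-regularity

**AMS subject classifications.** 90C30, 90C33, 49M37

## 1. Introduction

The positive algorithm was introduced in 1995 by Monteiro, Pang, and Wang [7]. It joins the residual function of the NE/SQP method of Pang and Gabriel [8] to a logarithmic potential, and it needs no monotonicity. Its convergence theorem has two parts, Theorems 5.1 and 5.7 of [7], according to whether a penalty parameter is updated finitely or infinitely often. The first part rests on two limiting inequalities for nonsmooth difference quotients. The second rests on a weak stationarity lemma and a chain of consequences of s-regularity. We know of no other proof.

This paper proves both parts under their original hypotheses, without that apparatus. There are two ideas. One is to pass to a subsequence on which the same branch of each minimum is selected. The residual can then be replaced by a single smooth function, so that the first part becomes the usual Armijo argument and the second follows from one inner product. The other is to rescale the potential so that it never increases, even when the penalty parameter changes. This also excludes the possibility, left open in [7, §5], that the residual tends to infinity.

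Theorem 5.9 of [7] asserts that, for an s-regular function, *every* accumulation point is a solution. This does not follow from the two parts, because the second covers only the iterates at which the parameter is updated. **In that unrestricted form the assertion is false.** Theorem 5.4 below proves it in all cases but one, and §6 gives a counterexample in the remaining case. The convergence proof does not depend on §6.

The ingredients have precedents. Smooth majorants underlie the theory of upper-$C^k$ functions [9, Chap. 10] and recent line search methods for the upper-$C^2$ class [1], [5]. The role of the sign at a kink of the min residual is studied in [4]. Dividing a merit function by its penalty parameter is a known device; see, for example, [2]. The sign check in Proposition 2.1(b) is the one behind [7, Lem. 5.6]. Our example prescribes the iterates first and interpolates afterwards, as is done in [3]; a counterexample for a different penalty interior-point method appears in [6]. No result of these works is used in the proofs.

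## 2. Preliminaries

Let $f$ be an $\mathbb R^n$-valued function that is continuously differentiable on an open set containing $\mathbb R^n_+$. The problem NCP$(f)$ asks for $x\ge0$ with $f(x)\ge0$ and $x^Tf(x)=0$. Its solutions are the zeros of the residual
$$\theta(x)=\tfrac12\|H(x)\|^2,\qquad H(x)=\min(x,f(x)).$$
Put $I(x)=\{i:f_i(x)<x_i\}$. Let $A(x)$ be the matrix whose $i$th column is $\nabla f_i(x)$ for $i\in I(x)$ and the $i$th coordinate vector otherwise. Each index set $I$ defines a $C^1$ function
$$\theta_I(x)=\tfrac12\sum_{i\in I}f_i(x)^2+\tfrac12\sum_{i\notin I}x_i^2 .$$
When $I=I(x)$, we have $\theta_I(x)=\theta(x)$ and $\nabla\theta_I(x)=A(x)H(x)$.

**Definition** ([7], [8]). A vector $x\ge0$ is *s-regular* if some $d\in\mathbb R^n$ satisfies, for every $i$,
$$
\begin{array}{ll}
x_i+d_i=0 &\text{if } x_i<f_i(x)\text{ or }x_i=f_i(x)=0,\\
f_i(x)+\nabla f_i(x)^Td=0 &\text{if } f_i(x)<x_i\text{ and }x_i>0,\\
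d_i\ge0,\quad f_i(x)+\nabla f_i(x)^Td\ge0 &\text{if } f_i(x)<x_i=0,\\
x_i+d_i\le0,\quad f_i(x)+\nabla f_i(x)^Td\le0\quad &\text{if } f_i(x)=x_i>0.
\end{array}\tag{1}
$$
The function $f$ is *s-regular* if every $x\ge0$ is.

**Proposition 2.1.** *Let $x^*$ be the limit of a sequence of nonnegative vectors $x^k$ with $I(x^k)=I$ for all $k$.*

(a) *If $x^*>0$, then $\theta\le\theta_I$ near $x^*$.*

(b) *If $x^*$ is s-regular and $d$ solves (1) at $x^*$, then $\nabla\theta_I(x^*)^Td\le-2\theta(x^*)$, and $d_i\ge0$ whenever $x_i^*=0$.*

*Proof.* By continuity, $f_i(x^*)\le x_i^*$ for $i\in I$, $f_i(x^*)\ge x_i^*$ for $i\notin I$, and $\theta_I(x^*)=\theta(x^*)$.

(a) Let $x$ be near $x^*$. Since $x_i>0$, we have $|H_i(x)|\le|f_i(x)|$ for every $i$. For $i\notin I$ we also have $f_i(x)>0$, so $|H_i(x)|\le x_i$. Square and sum.

(b) The sign of $d_i$ is read off from (1). The same system gives
$$f_i(x^*)\big(f_i(x^*)+\nabla f_i(x^*)^Td\big)\le0\quad(i\in I),\qquad x_i^*(x_i^*+d_i)\le0\quad(i\notin I).$$
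The left sides add up to $2\theta(x^*)+\nabla\theta_I(x^*)^Td$. ∎

## 3. The potential function

Fix $\zeta>n$. Let $e$ be the vector of ones, $X=\operatorname{diag}(x)$, and $S(x)=\theta(x)+e^Tx$. For $c>0$ and $x$ in $\Omega=\{x>0:\theta(x)>0\}$, define
$$\psi_c(x)=c\log\theta(x)+\zeta\log S(x)-\sum_i\log x_i,$$
$$w_c(x)=\Big(\frac c{\theta(x)}+\frac\zeta{S(x)}\Big)A(x)H(x)+\frac{\zeta}{S(x)}\,e-X^{-1}e,\qquad M(x)=A(x)A(x)^T+X^{-2}.$$
The factor $\frac12$ in $\theta$ and the denominators in $w_c$ are those dictated by the directional derivative formulas of [7, §§2–3].

Let $\psi_{c,I}$ be the function obtained from $\psi_c$ by writing $\theta_I$ for $\theta$ in both places. Then
$$\psi_{c,I}(x)=\psi_c(x),\qquad \nabla\psi_{c,I}(x)=w_c(x)\qquad\text{if }I=I(x).\tag{2}$$
Also, $\psi_c\le\psi_{c,I}$ at every point of $\Omega$ where $\theta\le\theta_I$.

The substitution $z=x/\theta(x)$ separates the parameter $c$ from the barrier:
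$$\psi_c(x)=(c+\zeta-n)\log\theta(x)+Q\big(x/\theta(x)\big),\qquad Q(z)=\zeta\log(1+e^Tz)-\sum_i\log z_i .\tag{3}$$

**Proposition 3.1.** *$Q$ is positive on $\mathbb R^n_{++}$, and its sublevel sets are compact subsets of $\mathbb R^n_{++}$.*

*Proof.* We have
$$Q(z)=(\zeta-n)\log(1+e^Tz)+\sum_i\log\frac{1+e^Tz}{z_i},$$
and every term is positive. Hence $Q(z)\le t$ implies $e^Tz\le\exp(t/(\zeta-n))$ and $z_i\ge\exp(-t)$ for all $i$. ∎

## 4. The positive algorithm

The method of [7] is as follows.

**Step 0.** Choose $\delta>0$, $\sigma,\alpha,\rho\in(0,1)$, $c_0>0$, and $x^0\in\Omega$. Set $k=0$.

**Step 1.** Let $w^k=w_{c_k}(x^k)$. If $\|w^k\|\le\delta$, call $k$ an *update index*, set $c_{k+1}=2c_k$ and $x^{k+1}=x^k$, increase $k$ by one, and repeat this step. Otherwise let $d^k=-M(x^k)^{-1}w^k$.

**Step 2.** Let $\tau_k^0=\sup\{\tau:x^k+\tau d^k\ge0\}$. Put $\hat\tau_k=\alpha\tau_k^0$ if $\tau_k^0$ is finite, and $\hat\tau_k=1/\|d^k\|$ if it is not. Let $t_k$ be the first of the numbers $t=\hat\tau_k,\rho\hat\tau_k,\rho^2\hat\tau_k,\dots$ for which
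$$\psi_{c_k}(x^k+td^k)-\psi_{c_k}(x^k)<\sigma t\,(w^k)^Td^k.\tag{4}$$
Set $x^{k+1}=x^k+t_kd^k$ and $c_{k+1}=c_k$.

**Step 3.** Stop if $\theta(x^{k+1})$ is zero or within a given tolerance. Otherwise increase $k$ by one and go to Step 1.

Here $\psi_c=-\infty$ at a zero of $\theta$. Since $M(x^k)$ is positive definite, $(w^k)^Td^k<0$. By (2) and Proposition 2.1(a), applied to a constant sequence, the line search is finite.

## 5. Convergence analysis

Let $\{x^k\}\subset\Omega$ be an infinite sequence generated by the algorithm. Put $\gamma_k=c_k+\zeta-n$. By (3),
$$V_k:=\frac{\psi_{c_k}(x^k)}{\gamma_k}=\log\theta(x^k)+\frac{Q\big(x^k/\theta(x^k)\big)}{\gamma_k}.\tag{5}$$

**Lemma 5.1.** *The sequence $\{V_k\}$ is nonincreasing, and $\theta(x^k)\le\exp V_k\le\exp V_0$.*

*Proof.* A line search decreases $\psi_{c_k}$ and leaves $\gamma_k$ fixed. An update increases $\gamma_k$ and leaves $x^k$ fixed. Since $Q>0$, both claims follow from (5). ∎

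**Finite update of $c$.** The next result is [7, Thm. 5.1].

**Theorem 5.2.** *If there are finitely many update indices, then $\theta(x^k)\to0$. In particular, every accumulation point of $\{x^k\}$ solves NCP$(f)$.*

*Proof.* Discarding finitely many iterates, we may assume $c_k=c$ for all $k$. Suppose that $\theta(x^k)$ stays away from zero along a subsequence. Then $\{V_k\}$ converges by Lemma 5.1, so
$$\psi_c(x^k)-\psi_c(x^{k+1})\to0.\tag{6}$$
Along the subsequence, $\log\theta(x^k)$ is bounded, and hence so is $Q(x^k/\theta(x^k))$ by (5). By Proposition 3.1 we can refine the subsequence so that $x^k\to x^*\in\Omega$ and $I(x^k)=I$ is constant. From now on, $k$ runs through this subsequence.

Because $I$ is fixed, $w^k$ converges to a vector $w^*$ with $\|w^*\|\ge\delta$, and $M(x^k)$ converges to a positive definite matrix. Thus $d^k\to d^*$ with $(w^*)^Td^*<0$. The function $\psi_{c,I}$ is $C^1$ near $x^*$ and majorizes $\psi_c$ there, by Proposition 2.1(a). So (2) and the mean value theorem give, for large $k$ and small $t>0$,
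$$\frac{\psi_c(x^k+td^k)-\psi_c(x^k)}{t}\le\nabla\psi_{c,I}(x^k+t'd^k)^Td^k\quad\text{for some }t'\in(0,t).$$
As $k\to\infty$ and $t\to0$, the right side tends to $(w^*)^Td^*$, which is less than $\sigma(w^*)^Td^*$. Hence there is $\bar t>0$ such that (4) holds for all $t\in(0,\bar t\,]$ and all large $k$. For these $k$,
$$t_k\ge\min(\hat\tau_k,\rho\bar t\,),\qquad \hat\tau_k\ge\frac{\min(1,\alpha\min_ix_i^k)}{\|d^k\|}.$$
Thus $t_k$ and $|(w^k)^Td^k|$ both stay away from zero, and (4) contradicts (6). ∎

As remarked in [7], $M(x)$ may be replaced here by any symmetric positive definite matrix whose condition number is bounded on compact subsets of $\mathbb R^n_{++}$. Our proof covers this. Scaling $M$ does not change the iterates, so we may take $\|M(x^k)\|=1$ and extract a positive definite limit.

**Infinite update of $c$.** The first conclusion below is [7, Thm. 5.7]. The second is an addition.

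**Theorem 5.3.** *Suppose that $x^k\to x^*$ along an infinite set of update indices and that $x^*$ is s-regular. Then $\theta(x^*)=0$. Moreover, $\theta(x^k)\to0$ along the entire sequence.*

*Proof.* Let $k$ run through the given indices, refined so that $I(x^k)=I$ is constant. Suppose that $\theta(x^*)>0$, and let $d$ solve (1) at $x^*$. Then
$$(w^k)^Td=\Big(\frac{c_k}{\theta(x^k)}+\frac\zeta{S(x^k)}\Big)\nabla\theta_I(x^k)^Td+\frac{\zeta\,e^Td}{S(x^k)}-\sum_i\frac{d_i}{x_i^k}.$$
The first term tends to $-\infty$, by Proposition 2.1(b) and $c_k\to\infty$. The second converges. Each $-d_i/x_i^k$ is bounded above, because $d_i\ge0$ when $x_i^*=0$. This contradicts $\|w^k\|\le\delta$, so $\theta(x^*)=0$.

At every large update index we have $\gamma_k/\gamma_{k+1}\le\frac23$ and $x^{k+1}=x^k$. Hence (5) gives
$$V_{k+1}\le\tfrac13\log\theta(x^k)+\tfrac23V_0 .$$
The right side tends to $-\infty$ along our subsequence. By Lemma 5.1, the whole sequence $V_k$ tends to $-\infty$, and $\theta(x^k)\to0$. ∎

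**The class of s-regular functions.** The two theorems combine into the corrected form of [7, Thm. 5.9].

**Theorem 5.4.** *Let $f$ be s-regular. Then $\theta(x^k)\to0$, and every accumulation point of $\{x^k\}$ solves NCP$(f)$, unless there are infinitely many update indices and $\|x^k\|\to\infty$ along them.*

*Proof.* Outside the excepted case, either the update indices are finite in number or the corresponding iterates have a convergent subsequence. Apply Theorem 5.2 or Theorem 5.3. ∎

**Corollary 5.5.** *If $f$ is s-regular and $\{x\ge0:\theta(x)\le\exp V_0\}$ is bounded, then $\{x^k\}$ is bounded and all its accumulation points solve NCP$(f)$.*

*Proof.* The iterates lie in this set by Lemma 5.1, so the exception in Theorem 5.4 does not arise. ∎

## 6. A counterexample

This section shows that the exception in Theorem 5.4 cannot be removed. In the example, the iterates make longer and longer trips along the $x_1$-axis, and $c$ is updated only at the far end of each trip.

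**Proposition 6.1.** *Let $n=3$, $\zeta=4$, $\delta=1$, $\alpha=0.1$, $\sigma=0.01$, and $\rho\in(0,1)$. There are an s-regular $C^1$ function $f:\mathbb R^3\to\mathbb R^3$ and starting data $c_0,x^0$ such that NCP$(f)$ has no solution, while the algorithm, run with any tolerance below $1$, generates an infinite sequence that has an accumulation point.*

*Proof.* We take $f=-\sqrt{2/3}\,\exp(\varphi/2)\,e$, where $\varphi\in C^1(\mathbb R^3)$ is to be constructed. Since $f<0$, there is no solution. On $\mathbb R^3_+$ we have $H=f$ and $\theta=\exp\varphi$. Put
$$G=X\nabla\varphi,\qquad B=4x/S-e,\qquad \kappa=c+4\theta/S .$$
Then $\|B\|\le4$ and $c\le\kappa\le c+4$. Since $AH=\theta\nabla\varphi$ and $AA^T=\frac\theta2\nabla\varphi\nabla\varphi^T$, the direction $d=-M^{-1}w_c$ is determined by
$$Xw_c=\kappa G+B,\qquad \big(\mathrm{Id}+\tfrac\theta2GG^T\big)X^{-1}d=-Xw_c .\tag{7}$$
Thus the first trial point depends only on $c$, $x$, $\varphi(x)$, and $\nabla\varphi(x)$. We generate the iterates by stipulating $\varphi(x)=x_2-x_3$ at each one and choosing $G$ there. Afterwards we construct a function with these data.

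*Four moves.* Fix a small $\varepsilon>0$. Call a pair $(x,c)$ with $x>0$ *admissible* if
$$x_1\ge\tfrac12,\qquad x_2\le\varepsilon,\qquad \mu:=\min(cx_2,\;x_2/x_3)\ge1/\varepsilon .$$
Then $\theta\ge1$ and $S\le x_1+2$. We use the following choices of $G$. The last is used only when $x_1\ge6$, so that $2\le B_1\le3$.

| Move | $G$ | Factors for $x_1,\ x_2,\ x_3$ | Factor for $c$ |
|---|---|---|---|
| Out | $(-x_2,\ x_2,\ -x_3)$ | $1.1,\ 0.9,\ 1$ | $1$ |
| In | $(x_2,\ x_2,\ -x_3)$ | $0.9,\ 0.9,\ 1$ | $1$ |
| Down | $(2x_2,\ x_2,\ 2x_2)$ | $0.9,\ 0.95,\ 0.9$ | $1$ |
| Update | $-B/\kappa$ | $1+B_1/10,\ 0.9,\ 0.9$ | $2$ |

We claim that, for small enough $\varepsilon$ and every admissible pair, the algorithm multiplies $c$ by the listed factor and the coordinates by factors within $0.001$ of those listed. The constants in the $O$-terms below are absolute.

In every move $\|G\|\le3x_2$, so the matrix in (7) is $\mathrm{Id}+O(\varepsilon^2)$. In the first three moves,
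$$Xw_c=\kappa x_2\big(v+O(\varepsilon)\big),\qquad v=(-1,1,0),\ (1,1,0),\ (2,1,2),\ \text{respectively}.$$
In particular $\|w_c\|>1$, and $c$ is unchanged. In an Update, $w_c=0$, so $c$ is doubled, after which
$$Xw_{2c}=cG=-(B_1,-1,-1)+O(\varepsilon).$$
Thus $\|w_{2c}\|>1$, and $c$ is doubled only once. With $p=X^{-1}d$, the first trial step $s$ multiplies $x_i$ by $1+\alpha p_i/\max_j(-p_j)$. This gives the listed factors up to $O(\varepsilon)$.

It remains to check that this trial is accepted. The stipulated value of $\varphi$ falls by at least $0.049x_2-0.101x_3\ge0.04x_2$. All coordinate factors lie in $[\frac12,2]$, so $4\log S-\sum_i\log x_i$ rises by at most $7\log2$. Hence the left side of (4) is at most $-0.03cx_2$. The vector $w$ used in the line search satisfies $\|Xw\|\le4cx_2$, and $\|X^{-1}s\|\le\frac12$. So the right side of (4) is at least $-0.02cx_2$. This proves the claim.

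Note that every move multiplies $x_2$ by at most $0.951$ and $\mu$ by at least $\frac12$.

*The schedule.* Stage $j=1,2,\dots$ begins with $x_1\in[\frac12,1]$ and has three parts.

1. Move Out until $x_1\ge10j$. Call the value reached $L$; then $L\le20j$.
2. Perform a number of *rounds*. A round is one Update followed by Down moves until $x_1\le L$.
3. Move In until $x_1\le1$.

Suppose a round begins with $x_1\in[0.89L,L]$. Its Update puts $x_1$ in $[1.06L,1.301L]$. Between one and three Down moves follow, and the round ends with $x_1\in[0.89L,L]$ again. It multiplies $cx_2$ by at least $2(0.899)(0.949)^3$, and $x_2/x_3$ by at least $(0.899)(0.949)/(0.901)^2$. Both numbers exceed $1.04$, so repeated rounds make $\mu$ as large as we wish.

Part 3 of stage $j$ and part 1 of stage $j+1$ together contain at most $N_j$ moves, where $N_j$ depends only on $j$. Let $N_0$ bound the number of moves in part 1 of stage 1. Start with $x_1=1$ and $x_2=\varepsilon$, and choose $x_3$ and $c_0$ so that $\mu\ge2^{N_0+4}/\varepsilon$. In stage $j$, perform rounds until $\mu\ge2^{N_j+4}/\varepsilon$. Every round then begins with $\mu\ge16/\varepsilon$ and has at most four moves. By induction, all pairs encountered are admissible.

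The stages begin at points with $x_1\in[\frac12,1]$, while $x_2,x_3\to0$. Hence the sequence has an accumulation point. The Down and Update moves of stage $j$ start from points with $x_1\ge8j$, so any bounded set contains only finitely many such points.

*Construction of $\varphi$.* At a visited point $y$, write the prescribed gradient as $(0,1,-1)+a$. For Out and In moves, $a=(\mp y_2/y_1,0,0)$, which tends to zero along the sequence. For Down moves, $a_2=0$. For Updates, $1+a_2=-B_2/(\kappa y_2)\in(0,1)$. In all cases, therefore, $-1<a_2\le0$.

Fix a smooth even function $\chi$ that is supported in $[-1,1]$, nonincreasing on $[0,\infty)$, and has $\chi(0)=1$. Then $0\le\chi\le1$ and $(t\chi(t))'\le1$. With $h=x-y$ and $0<r\le y_2/100$, put
$$b_y(x)=(a^Th)\,\chi(h_1/r^2)\,\chi(h_2/r)\,\chi(h_3/r^2).$$
Then $b_y(y)=0$, $\nabla b_y(y)=a$, and $\partial_2b_y\ge a_2-C\|a\|r$, where $C$ depends only on $\chi$. Choose $r=r(y)$ so small that $\partial_2b_y>-1$ everywhere, and define
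$$\varphi(x)=x_2-x_3+\sum_yb_y(x).$$

The supports of the $b_y$ lie in the slabs $|x_2-y_2|\le y_2/100$. These slabs are pairwise disjoint and miss the plane $x_2=0$. The Out and In terms have $C^1$ norm $O(|a_1|)$, which tends to zero, so their sum converges in the $C^1$ norm. The other terms form a locally finite sum. Hence $\varphi$ is $C^1$ and has all the prescribed values and gradients, and the algorithm generates the sequence constructed above. It never stops, since $\theta\ge1$ at every iterate.

*Verification of s-regularity.* By construction, $\partial_2\varphi>0$ everywhere, and $\nabla\varphi=(0,1,-1)$ on the plane $x_2=0$. Since $f<0$, system (1) holds as soon as $\nabla\varphi(x)^Td=-2$ and $d_i\ge0$ whenever $x_i=0$. Take $d=(0,-2/\partial_2\varphi(x),0)$ if $x_2>0$, and $d=(0,0,2)$ if $x_2=0$. ∎

## 7. Concluding remarks

Both parts of the convergence theorem for the positive algorithm follow from fixing one index set and following the monotone quantity (5). For an s-regular function, the residual tends to zero unless the update iterates escape to infinity, which cannot happen if $\theta$ has bounded level sets. The counterexample is only shown to be $C^1$, the smoothness assumed in [7]. We have not determined whether the exception persists under stronger smoothness.
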